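# A Short Proof of the Guarantee for Hutchinson-Estimated Block Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix product can be approximated by sampling blocks of columns from one factor and the matching blocks of rows from the other. The best sampling probabilities are costly to evaluate, so (Yang and Musco, 2023) estimate them with Hutchinson's method. They prove that, for $\ell$ blocks, $O(\log(\ell/\delta))$ sub-Gaussian probe vectors give every block at least half of its optimal probability, with failure probability at most $\delta$. The optimal method's error bound follows up to a constant factor. Their proof imports a concentration inequality for quadratic forms.

We give a short, self-contained proof of this result. A block can be undersampled only if one sum of independent variables with negative means is nonnegative, and a single Chernoff calculation bounds this event. We never need to show that an individual trace estimate is accurate. The proof covers all isotropic sub-Gaussian probes, including those with dependent entries. It also shows that, for the high-probability error bound alone, $O(\log(2c/\delta))$ probes suffice when $c$ blocks are sampled, whatever the value of $\ell$. The implied constants depend only on the sub-Gaussian parameter.

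**2012 ACM Subject Classification** Theory of computation → Sketching and sampling

**Keywords and phrases** Approximate matrix multiplication, block sampling, trace estimation

## 1 Introduction

Importance sampling is a basic tool in randomized numerical linear algebra. A large matrix is written as a sum of simple terms, and a few terms are drawn with probabilities that reflect their sizes. Often these sizes must themselves be estimated. The usual analysis then proves that every estimate is accurate, and deduces that the normalized estimates are good probabilities. For block matrix multiplication, we show that it is easier to analyze the probabilities directly.

### 1.1 Randomized Block Matrix Multiplication

Let $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf B\in\mathbb R^{n\times p}$. A partition of $\{1,\dots,n\}$ into $\ell$ blocks splits the product as $\mathbf{AB}=\mathbf X_1+\dots+\mathbf X_\ell$, where $\mathbf X_i$ is the $i$th column block of $\mathbf A$ times the $i$th row block of $\mathbf B$. Sampling and reweighting $c$ of these terms produces an approximation $\mathbf{CD}$. Drineas, Kannan, and Mahoney [4] analyzed this method for blocks of size one. Wu [13] treated general blocks and showed that the mean squared Frobenius error is minimized by

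$$
\hat p_i=\frac{\|\mathbf X_i\|_F}{W},\qquad\text{where } W=\sum_{j=1}^{\ell}\|\mathbf X_j\|_F. \tag{1}
$$

With these probabilities, the mean squared error is at most $W^2/c$.

#### 1.1.1 The Hutch AMM Method

Evaluating Equation (1) can cost as much as forming $\mathbf{AB}$. The Hutch AMM method of Yang and Musco [14] instead estimates each $\|\mathbf X_i\|_F^2$ from $h$ random probe vectors, using Hutchinson's estimator [6]. This gives approximate probabilities $\bar p_i$. Their main result [14, Lemma 4] is that $h\ge C\log(\ell/\delta)$ ensures

$$
\bar p_i\ge \hat p_i/2\quad\text{for all } i \tag{2}
$$

with probability at least $1-\delta$. Consequently, probabilities computed in near-linear time yield error $O(W/\sqrt{\delta c})$ with probability $1-\delta$.

### 1.2 Our Contributions

We prove Equation (2) and the resulting error bound from the definition of a sub-Gaussian vector. For Rademacher or Gaussian probes we obtain $C=100$.

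The idea is to clear the denominator of $\bar p_i$ before estimating any probability. Let $Z_j$ be the estimate of $\|\mathbf X_j\|_F^2$ divided by its true value. By Cauchy–Schwarz, block $i$ can violate Equation (2) only if

$$
\sum_j \hat p_jZ_j-4Z_i\ge0 .
$$

The left side is an average of $h$ independent variables with mean $-3$. A crude exponential moment bound therefore shows that it is negative, except with probability exponentially small in $h$.

#### 1.2.1 Comparison with Earlier Proofs

The proof in [14] places every $Z_j$ in $[1/2,3/2]$ using a two-sided bound from [3, 9]. That bound is derived in [9] from the Hanson–Wright inequality, and in [3], for Rademacher probes, from logarithmic Sobolev inequalities. One could substitute Skorski's analysis [11], which uses hypercontractivity.

The most elementary substitute we know is due to Roosta-Khorasani and Ascher [10], improving on Avron and Toledo [2]. It diagonalizes the matrix, applies convexity, and then imports two separate moment generating function calculations of Achlioptas [1], one for each tail. For Rademacher probes it gives a better constant than ours.

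Our argument needs one tail of one sum per block. It uses no diagonalization and no imported estimate, and it treats all sub-Gaussian probes at once. The ingredients are familiar:

- The reduction to linear forms by convexity is that of [10], with rows in place of eigenvectors.
- The Gaussian integral in Equation (5) is a standard device, used for example by Indyk and Naor [7].
- The Taylor expansion is the one behind Bernstein's inequality [12].
- Turning a question about a ratio into one about a difference is classical in statistics [5].

What we add is the observation that this last idea lets a single estimate handle a block and the whole normalizing sum together.

### 1.3 Paper Organization

Section 2 describes the algorithm and the assumptions on the probes. Section 3 contains the entire proof of the main result. Section 4 gives two refinements, concerning the number of probes and the leading constant in the error. Section 5 concludes.

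## 2 Methodology

### 2.1 Notation

We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, and $\delta\in(0,1)$ throughout. Let $\Theta_1,\dots,\Theta_\ell$ partition $\{1,\dots,n\}$. Let $\mathbf A^{(\Theta_i)}$ and $\mathbf B_{(\Theta_i)}$ consist of the columns of $\mathbf A$ and the rows of $\mathbf B$ indexed by $\Theta_i$. Set

$$
\mathbf X_i=\mathbf A^{(\Theta_i)}\mathbf B_{(\Theta_i)},\qquad w_i=\|\mathbf X_i\|_F,\qquad W=\sum_i w_i,\qquad \hat p_i=w_i/W .
$$

Submultiplicativity and Cauchy–Schwarz give

$$
W\le\sum_i\|\mathbf A^{(\Theta_i)}\|_F\|\mathbf B_{(\Theta_i)}\|_F\le\|\mathbf A\|_F\|\mathbf B\|_F. \tag{3}
$$

If $W=0$, the algorithm below is exact, so we assume $W>0$. A block with $w_i=0$ is never sampled and satisfies Equation (2) trivially. We omit such blocks from the analysis.

### 2.2 The Algorithm and Its Probes

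Fix $\sigma\ge1$. We call a random vector $\mathbf g\in\mathbb R^p$ a *$\sigma$-probe* if it is isotropic and sub-Gaussian, meaning that

$$
\mathbb E\langle\mathbf v,\mathbf g\rangle^2=\|\mathbf v\|_2^2
\quad\text{and}\quad
\mathbb E\,e^{\langle\mathbf v,\mathbf g\rangle}\le e^{\sigma^2\|\mathbf v\|_2^2/2}
\qquad\text{for all }\mathbf v\in\mathbb R^p. \tag{4}
$$

Standard Gaussian vectors are $1$-probes. So are Rademacher vectors, since $\cosh x\le e^{x^2/2}$. More generally, Equation (4) holds whenever the entries are independent and sub-Gaussian with mean zero and variance one, because the exponential moment factors. This includes every distribution covered by the bound that [14] imports.[^1]

The algorithm uses a $\sigma$-probe $\mathbf g_{js}$ for block $j$ in round $s$. **We assume throughout that the $h$ rounds are independent.** Dependence within a round is arbitrary, so the blocks may share a probe or use separate ones.

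> **Algorithm 1** Hutch AMM [14].
>
> **Input:** $\mathbf A$, $\mathbf B$, a partition $\Theta_1,\dots,\Theta_\ell$, and positive integers $c$ and $h$.
>
> 1. For each $j$, compute $H_j=\frac1h\sum_{s=1}^h\|\mathbf A^{(\Theta_j)}(\mathbf B_{(\Theta_j)}\mathbf g_{js})\|_2^2$.
> 2. Set $\bar p_i=\sqrt{H_i}\big/\sum_j\sqrt{H_j}$. If every $H_j$ is zero, set every $\bar p_i=0$ and return $\mathbf{CD}=\mathbf 0$.
> 3. Draw $J_1,\dots,J_c$ independently from $\bar p$.
> 4. Form $\mathbf C$ from the column blocks $\mathbf A^{(\Theta_{J_t})}/\sqrt{c\bar p_{J_t}}$ and $\mathbf D$ from the row blocks $\mathbf B_{(\Theta_{J_t})}/\sqrt{c\bar p_{J_t}}$.
>
> **Output:** $\mathbf{CD}=\frac1c\sum_{t=1}^c\mathbf T_t$, where $\mathbf T_t=\mathbf X_{J_t}/\bar p_{J_t}$.

Here $H_j$ is Hutchinson's estimate of $\operatorname{tr}(\mathbf X_j^T\mathbf X_j)$. The operation count is the one in [14]. We charge unit cost for generating a probe entry or drawing an index.

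▷ **Claim 1.** Algorithm 1 computes its probabilities in time $O(nh(m+p))$. If each block has at most $q$ indices, its total time is $O(nh(m+p)+cqmp)$.

*Proof.* Applying the two factors of $\mathbf X_j$ to one probe costs $O(|\Theta_j|(m+p))$. Sum this over blocks and rounds. The final product has inner dimension at most $cq$. ◁

## 3 Error Analysis

We first recall why a lower bound on the probabilities is all that is needed. This is the variance calculation of [4, 13].

▶ **Proposition 2.** *Fix the probes, and suppose that $\bar p_i\ge\hat p_i/\beta$ for all $i$, where $\beta\ge1$. Then $\mathbb E[\mathbf{CD}]=\mathbf{AB}$ and $\mathbb E\|\mathbf{AB}-\mathbf{CD}\|_F^2\le\beta W^2/c$.*

*Proof.* The matrices $\mathbf T_t$ are independent and have mean $\sum_i\mathbf X_i=\mathbf{AB}$. Hence

$$
c\,\mathbb E\|\mathbf{AB}-\mathbf{CD}\|_F^2=\mathbb E\|\mathbf T_1-\mathbf{AB}\|_F^2\le\mathbb E\|\mathbf T_1\|_F^2=\sum_i\frac{w_i^2}{\bar p_i}\le\beta W^2. \qquad◀
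$$

The main step is to bound the chance that a given block is undersampled.

▶ **Lemma 3.** *Run Algorithm 1 with $\sigma$-probes. Let $\beta>1$ and $a=\dfrac{\beta^2-1}{3\sigma^2(\beta^2+1)}$. Then, for each $i$,*

$$
\Pr[\bar p_i<\hat p_i/\beta]\le e^{-a^2h/4}.
$$

*In particular, $\Pr[\bar p_i<\hat p_i/2]\le e^{-h/(100\sigma^4)}$.*

We use the sub-Gaussian assumption in the following form. Let $\mathbf u$ be a unit vector, and let $\gamma$ be a standard normal variable independent of the probe $\mathbf g$. The identity $\mathbb E e^{x\gamma}=e^{x^2/2}$ and Equation (4) give

$$
\mathbb E\exp\!\Big(\frac{\langle\mathbf u,\mathbf g\rangle^2}{3\sigma^2}\Big)
=\mathbb E\exp\!\Big(\sqrt{\tfrac23}\,\frac{\gamma\langle\mathbf u,\mathbf g\rangle}{\sigma}\Big)
\le\mathbb E\,e^{\gamma^2/3}=\sqrt3<2. \tag{5}
$$

*Proof of Lemma 3.* Define

$$
U_{js}=\frac{\|\mathbf X_j\mathbf g_{js}\|_2^2}{w_j^2},\qquad
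Z_j=\frac1h\sum_{s=1}^hU_{js},\qquad
Y_s=\frac{\sum_j\hat p_jU_{js}-\beta^2U_{is}}{3\sigma^2(1+\beta^2)} .
$$

If $\sum_sY_s<0$, then Cauchy–Schwarz gives $\big(\sum_j\hat p_j\sqrt{Z_j}\big)^2\le\sum_j\hat p_jZ_j<\beta^2Z_i$. In that case $Z_i>0$ and

$$
\bar p_i=\frac{\hat p_i\sqrt{Z_i}}{\sum_j\hat p_j\sqrt{Z_j}}>\frac{\hat p_i}{\beta}.
$$

It therefore suffices to bound $\Pr[\sum_sY_s\ge0]$.

Summing over the nonzero rows $\mathbf x$ of $\mathbf X_j$, we have

$$
U_{js}=\sum_{\mathbf x}\frac{\|\mathbf x\|_2^2}{w_j^2}\Big\langle\frac{\mathbf x}{\|\mathbf x\|_2},\mathbf g_{js}\Big\rangle^2,
$$

and the coefficients add up to one. Thus $\mathbb EU_{js}=1$ and $\mathbb EY_s=-a$. Replacing the minus sign in $Y_s$ by a plus bounds $|Y_s|$ by a convex combination of variables $\langle\mathbf u,\mathbf g_{js}\rangle^2/(3\sigma^2)$ with $\|\mathbf u\|_2=1$. So convexity of the exponential and Equation (5) give $\mathbb Ee^{|Y_s|}\le2$.

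For $0\le\lambda\le1$, the power series of the exponential shows that $e^{\lambda y}\le1+\lambda y+\lambda^2(e^{|y|}-1)$. Taking $\lambda=a/2$, we obtain $\mathbb Ee^{\lambda Y_s}\le1-\lambda a+\lambda^2=1-a^2/4$. The $Y_s$ are independent, so Markov's inequality gives

$$
\Pr\Big[\sum_sY_s\ge0\Big]\le\prod_{s=1}^h\mathbb Ee^{\lambda Y_s}\le e^{-a^2h/4}. \qquad◀
$$

The result of Yang and Musco follows at once.

▶ **Theorem 4.** *Run Algorithm 1 with $\sigma$-probes.*

1. *If $h\ge100\sigma^4\log(\ell/\delta)$, then with probability at least $1-\delta$ we have $\bar p_i\ge\hat p_i/2$ for all $i$. Conditioned on any such probes, $\mathbf{CD}$ is unbiased and has mean squared Frobenius error at most $2W^2/c$.*
2. *If $h\ge100\sigma^4\log(2\ell/\delta)$, then with probability at least $1-\delta$,*

$$
\|\mathbf{AB}-\mathbf{CD}\|_F\le\frac{2W}{\sqrt{\delta c}}\le\frac{2}{\sqrt{\delta c}}\|\mathbf A\|_F\|\mathbf B\|_F .
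$$

*Proof.* Part 1 follows from Lemma 3, a union bound over the blocks, and Proposition 2. For part 2, apply part 1 with $\delta/2$. On the resulting event, Markov's inequality shows that the squared error exceeds $4W^2/(\delta c)$ with conditional probability at most $\delta/2$. The last inequality is Equation (3). ◀

For constant $\sigma$, Claim 1 shows that the probabilities in Theorem 4 can be computed in time $O(n(m+p)\log(2\ell/\delta))$.

We note that the concentration bound used in [14] is false under our assumptions, so it is not implicit in the argument above. Let $\mathbf g$ be a Rademacher vector multiplied by an independent scalar that is uniform on $\{0,\sqrt2\}$. This is a $\sqrt2$-probe. For odd $h$, Hutchinson's estimate of $\operatorname{tr}(\mathbf I_p)$ is then always wrong by at least $p/h$. The bound of [14, Lemma 5] would give error $O(\sqrt p)$ for fixed $h$ and $\delta$.

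## 4 Refinements

Nothing in this section is needed for Theorem 4.

### 4.1 Removing the Dependence on the Number of Blocks

For the error bound alone, we can tolerate undersampled blocks as long as their total weight is small. A related weighted replacement for a union bound appears in work on eigenvalue estimation [8].

▶ **Corollary 5.** *Run Algorithm 1 with $\sigma$-probes and $h\ge50\sigma^4\log(16c/\delta)$. Then $\|\mathbf{AB}-\mathbf{CD}\|_F\le3W/\sqrt{\delta c}$ with probability at least $1-\delta$.*

*Proof.* Let $G=\{i:\bar p_i\ge\hat p_i/2\}$, and let $L$ be its complement. Write $\mathbf{CD}-\mathbf{AB}=\mathbf R_G+\mathbf R_L$, where

$$
\mathbf R_S=\frac1c\sum_{t:\,J_t\in S}\mathbf T_t-\sum_{i\in S}\mathbf X_i .
$$

The first sum is empty if the algorithm stops at step 2.

Condition on the probes. The calculation in Proposition 2, restricted to $G$, gives $\mathbb E\|\mathbf R_G\|_F^2\le2W^2/c$. The triangle inequality gives $\mathbb E\|\mathbf R_L\|_F\le2\sum_{i\in L}w_i$. Averaging over the probes and using Lemma 3,

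$$
\mathbb E\|\mathbf R_L\|_F\le2We^{-h/(100\sigma^4)}\le\frac W2\sqrt{\delta/c}.
$$

By Markov's inequality, each of the events $\|\mathbf R_G\|_F>2W/\sqrt{\delta c}$ and $\|\mathbf R_L\|_F>W/\sqrt{\delta c}$ has probability at most $\delta/2$. ◀

For $\epsilon\in(0,1)$, taking $c=\lceil9/(\delta\epsilon^2)\rceil$ gives error at most $\epsilon\|\mathbf A\|_F\|\mathbf B\|_F$ with probability at least $1-\delta$. For fixed $\epsilon$, $\delta$, and $\sigma$, the probabilities then take linear time $O(n(m+p))$. We do not claim Equation (2) or unbiasedness with this smaller number of probes.

### 4.2 The Leading Constant

The argument of [14] establishes its error bound up to a constant factor, as the introduction of that paper states. The last paragraph of its Section 3, however, prints the bound as $W/\sqrt{\delta c}$, with leading constant one. We prove this version for $\delta\le1/4$, and then show that some restriction on $\delta$ is necessary.

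▶ **Corollary 6.** *Let $\delta\le1/4$, and run Algorithm 1 with $\sigma$-probes and $h\ge3000\sigma^4\log(16\ell/\delta)$. Then $\|\mathbf{AB}-\mathbf{CD}\|_F\le W/\sqrt{\delta c}$ with probability at least $1-\delta$.*

*Proof.* Rescale so that $W=1$. Apply Lemma 3 with $\beta^2=5/4$, so that $a=1/(27\sigma^2)$. Except with probability $\delta/16$, we have $\bar p_i\ge\hat p_i/\beta$ for all $i$. Fix such probes, and put $\mathbf E_t=\mathbf T_t-\mathbf{AB}$ and $x=\|\mathbf{AB}\|_F$. Then

$$
\mathbb E\|\mathbf E_t\|_F^2\le\beta-x^2
\qquad\text{and}\qquad
\|\mathbf E_t\|_F^2\le(\beta+x)^2\le2\beta(\beta+x^2).
$$

Multiplying these bounds gives $\mathbb E\|\mathbf E_t\|_F^4\le2\beta^3\le3\beta^2$. In the expansion of $\mathbb E\|\sum_t\mathbf E_t\|_F^4$, every term in which some index appears exactly once vanishes. Hence

$$
\mathbb E\Big\|\sum_t\mathbf E_t\Big\|_F^4\le c\,\mathbb E\|\mathbf E_1\|_F^4+3c(c-1)\big(\mathbb E\|\mathbf E_1\|_F^2\big)^2\le3\beta^2c^2 .
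$$

By Markov's inequality, the error exceeds $1/\sqrt{\delta c}$ with conditional probability at most $3\beta^2\delta^2\le15\delta/16$. ◀

▶ **Proposition 7.** *Even for Rademacher probes, there is no constant $C$ such that, for all inputs and all $\delta\in(0,1)$, the condition $h\ge C\log(\ell/\delta)$ guarantees error at most $W/\sqrt{\delta c}$ with probability $1-\delta$.*

*Proof.* Let $h$ be large, and take $\ell=h^6$, $c=h^4$, and $\delta=1-1/(100h)$. Then $h/\log(\ell/\delta)\to\infty$. Use blocks of size one, let $\mathbf A=\mathbf I_\ell$, and let row $i$ of $\mathbf B\in\mathbb R^{\ell\times2\ell}$ be $(\mathbf e_{2i-1}+\mathbf e_{2i})^T/\sqrt2$. The $\mathbf X_i$ are orthonormal and $W=\ell$.

With either shared or independent probes, the $Z_i$ are independent, and each is an average of $h$ independent variables uniform on $\{0,2\}$. By the inequalities of Hoeffding and Chebyshev, except with probability $O(h^{-2})$, all $Z_i$ lie in $[1/2,2]$ and their empirical variance $V=\frac1{2\ell^2}\sum_{i,j}(Z_i-Z_j)^2$ is at least $1/(2h)$.

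Fix such probes and put $r_i=\hat p_i/\bar p_i$. Then $r_i\le2$, and

$$
\mathbb E\,r_{J_1}^2=\frac1{\ell^2}\sum_{i,j}\sqrt{\frac{Z_j}{Z_i}}
=1+\frac1{2\ell^2}\sum_{i,j}\frac{(\sqrt{Z_i}-\sqrt{Z_j})^2}{\sqrt{Z_iZ_j}}
\ge1+\frac V{16}\ge1+\frac1{32h}.
$$

Expanding the squared error and dropping nonnegative terms gives

$$
\frac{c}{W^2}\|\mathbf{AB}-\mathbf{CD}\|_F^2\ge\frac1c\sum_{t=1}^c r_{J_t}^2-\frac{4c}{\ell}.
$$

By Chebyshev's inequality, except with probability $O(h^2/c)=O(h^{-2})$, the right side is at least $1+1/(40h)-4/h^2$. This exceeds $1/\delta$ for large $h$. The proposed bound therefore holds with probability only $O(h^{-2})$, which is eventually less than $1-\delta$. ◀

## 5 Summary and Conclusion

For sub-Gaussian probes, the guarantee for Hutch AMM follows from the sign of one sum per block. Bounding that sum takes convexity, a Gaussian integral, and a Taylor expansion, with no separate analysis of the trace estimator's accuracy. The same estimate removes the number of blocks from the probe count when only the error bound is required. We have not optimized the constants, and they are too large to explain the good performance with five probes reported in [14].

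[^1]: Mean zero and variance one alone cannot give Equation (2) with a universal constant. Entries that equal $\pm\eta^{-1/2}$ with probability $\eta/2$ each, and zero otherwise, have these moments. As $\eta\to0$, all the probes vanish with probability tending to one.
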